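# On the Price of a Sharp Knee: Double Pareto Laws versus Concave Word Frequency Models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On a log-log plot, word frequencies bend downward. Chierichetti, Kumar, and Pang modeled the bend with a smooth concave curve, showed that the corresponding double Pareto law can miss this curve by an arbitrarily large factor, and asked whether their curve is useful for compression. We prove that, on every corpus, no concave curve shortens the ideal word-by-word code by as much as $\log_2(e/2)\approx0.443$ bits per word over the best double Pareto law. An explicit example shows that this constant cannot be lowered. Against laws with $m\ge2$ power law pieces, the largest possible saving, over all vocabulary sizes, is $\Theta(m^{-4})$. In the reversed Kullback–Leibler divergence, the largest distance from a concave distribution on $n$ words to the double Pareto laws is $\ln\ln\ln n+O(1)$.

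## 1 INTRODUCTION

Zipf's law predicts a straight line when word frequency is plotted against rank on logarithmic axes. Large corpora instead show a curve that steepens around a rank called the *knee*. The simplest description of this shape is a *double Pareto* law: two straight lines that meet at a corner.

Chierichetti, Kumar, and Pang [2] derived a smooth knee from a two-stage generative process, and argued that the corner is a poor substitute for it. In particular, the double Pareto law with the same exponents and knee differs from their curve by a factor that grows exponentially as one parameter approaches 1. They closed by asking about applications, including text compression.

In this work we determine how far the advantage over double Pareto can be pushed. We allow every curve that is concave on the log-log plot, with any number of parameters. This class contains the curve of [2], the Zipf–Mandelbrot law with a nonnegative shift, and power laws with exponential cutoffs. We score a curve by its log-loss, which is the ideal code length when words are coded one at a time and their ranking is known.

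Our main result is a lower bound on this code length. On any corpus, every concave curve saves less than $\log_2(e/2)$ bits per word over the best double Pareto law. Equivalently, it divides the unigram perplexity by less than $e/2$. There is no error term, and the empirical frequencies need not be concave. We then construct distributions on which the saving tends to $\log_2(e/2)$.

For the two-stage curve itself, with fixed parameters and tail exponent above 1, we find the order of the saving. It vanishes as the vocabulary grows exactly when the head exponent is at least 1. We also find the exact growth rate of the distortion bounded in [2].

Finally, we vary the comparison. On $n$ words, the saving over a single power law can be $\ln\ln n-O(1)$ nats. Thus the first knee can be worth unboundedly many bits, while all further concave refinements together are worth less than half a bit. With $m\ge2$ pieces, the worst case over all $n$ is $\Theta(m^{-4})$. The fits in [2] minimize the Kullback–Leibler divergence with its arguments reversed. In that direction, the worst case over concave distributions is unbounded and equals $\ln\ln\ln n+O(1)$.

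## 2 RELATED WORK

Two scaling regimes in word frequencies were reported by Ferrer i Cancho and Solé [7] and by Montemurro [12]. Gerlach and Altmann [8] and Williams et al. [13] proposed mechanisms for them. Double Pareto laws were used to analyze compressed indexes in [3]. Falahatgar et al. [6] studied universal compression of power law sources, where the cost comes from not knowing the distribution. Our cost comes from restricting its shape. The easy upper bound for a single power law uses the observation $ip_i\le1$, as in Wyner [14].

The closest result is due to Madiman, Nayar, and Tkocz [10, Section 2.2]. They proved that a nonincreasing log-concave density on a half-line is within relative entropy $\ln(e/2)$ of an exponential density, with the uniform density extremal. Our constant has the same origin. However, applying their inequality on both sides of a mode gives two pieces that need not meet. It also does not cover the unevenly spaced points $\ln i$, or data that are not log-concave. Our Lemma 4.4 is a discrete inequality whose continuous form strengthens theirs, and this is what lets the pieces meet. The sharp distance from log-concave densities to Gaussians was found by Melbourne, Nayar, and Roberto [11].

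To pass from concave data to arbitrary data, we use the optimality conditions for log-concave maximum likelihood, following Dümbgen and Rufibach [5]. Piecewise approximations of log-concave densities appear in [1, 9]. The exponent 4 in our $m$-piece bound is the one that classical convex approximation [4] suggests, and we borrow from it the idea of subdividing by both position and slope.

## 3 MODEL

Let $n\ge2$ be the vocabulary size. A *curve* is a positive sequence $u=(u_1,\dots,u_n)$, and $\bar u=u/\sum_i u_i$ is its normalization. Its plot joins the points $(\ln i,\ln u_i)$ by segments, called *edges*. Its *local exponents* are
$$\sigma_i=\frac{\ln(u_i/u_{i+1})}{h_i},\qquad h_i=\ln(1+1/i),\qquad 1\le i<n.$$
A rank $1<i<n$ is a *knot* if $\sigma_{i-1}\ne\sigma_i$. The curve is *concave* if $0\le\sigma_1\le\dots\le\sigma_{n-1}$.

An *$m$-piece law* is a distribution on $[n]$ of the form $q_i=\min_{j\le m}c_ji^{-s_j}$, with $c_j>0$ and $s_j\ge0$. We write $q(x)$ for the same formula at real $x>0$. A double Pareto law is a 2-piece law.

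A *corpus* is represented by its sorted word frequencies, that is, by any distribution $E_1\ge\dots\ge E_n>0$. Coding it with a distribution $p$ costs $H(E,p)=\sum_iE_i\ln(1/p_i)$ nats per word. We do not charge for describing $p$ or the ranking. The *saving* over $m$-piece laws is
$$\Delta_m(E)=\inf_{q\ m\text{-piece}}H(E,q)-\inf_{p\text{ concave}}H(E,p).$$
If $E$ is concave, then $\Delta_m(E)=\inf_qD_{\rm KL}(E\|q)$.

The *two-stage curve* of [2, Section 5.4] has parameters $\alpha,\beta\in(0,1)$ and $\gamma>0$. Measuring ranks in units of $n^\beta$, it is given by
$$R(y)=1-e^{-(1-\alpha)y^{-\alpha}},\qquad D(k)=\int_0^kR(y)\,dy,\qquad P_i\propto\big(D^{-1}(i/n^\beta)\big)^{-\gamma}.$$

## 4 THEORETICAL ANALYSIS

We first reduce to concave data and then build a double Pareto law explicitly. Proofs that are not given in the text appear in the Appendix.

### 4.1 Preliminaries

Since $\ln z\le z-1$, every distribution $p$ and curve $u$ satisfy
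$$D_{\rm KL}(p\|\bar u)\le\sum_i\Big(p_i\ln\frac{p_i}{u_i}-p_i+u_i\Big).\tag{1}$$
Every term is nonnegative, and equality holds if $u$ is a distribution. Comparison with integrals gives
$$\sum_{i>r}\frac{(r/i)^s}{i}\le\frac1s\quad(s>0),\qquad\sum_{i\le r}\frac{(i/r)^s}{i}\le\frac1s\quad(0<s\le1).\tag{2}$$

Our first lemma removes an initial rise from a curve at no cost.

**Lemma 4.1.** *Let $u$ have nondecreasing local exponents, of any sign. Let $k$ maximize $a_k=(u_1+\dots+u_k)/k$, and obtain $v$ by replacing each of $u_1,\dots,u_k$ with $a_k$. Then $v$ is concave, $\sum v_i=\sum u_i$, and $\sum E_i\ln v_i\ge\sum E_i\ln u_i$ for every corpus $E$.*

The second lets us replace a corpus by its best concave fit, provided that we create no new knots.

**Lemma 4.2.** *For every corpus $E$, the minimum of $H(E,\cdot)$ over concave distributions is attained at a $p$ with the following property. If every knot of a curve $u$ is a knot of $p$, then*
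$$H(E,\bar u)-H(E,p)=D_{\rm KL}(p\|\bar u).$$

### 4.2 The double Pareto fit

Fix a concave distribution $p$ with local exponents $\sigma_i$, and put $w_i=ip_i$. Let $M$ be the first knot with $\sigma_M\ge1$, or $M=n$ if there is none. Thus $M\ge2$. Define
$$c=w_M,\qquad x_i=|\ln(i/M)|,\qquad\varphi_i=\ln(c/w_i).$$

The *head* is $\{i<M\}$ and the *tail* is $\{i>M\}$. Call the head *rising* if $\sigma_{M-1}<1$. Otherwise the choice of $M$ forces $\sigma_1=\dots=\sigma_{M-1}\ge1$, and we call it *straight*.

A *side* is either the tail or a rising head. Along a side, $w_i$ does not increase as we move away from $M$. With sums taken over a given side, let
$$b=\sum p_i,\qquad t=b+\frac{p_M}2,\qquad B=\sum p_ix_i,\qquad\eta=\sum p_i\varphi_i.$$
For a rank $k$ in the side, let $k'$ be its neighbor toward $M$. Let $S_k$ be the total mass of $k$ and all ranks beyond it, away from $M$. By convexity of $1/x$,
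$$\epsilon_k=\frac1k+\frac1{k'}-2\Big|\ln\frac k{k'}\Big|\ge0.$$

**Lemma 4.3.** *For every $k$ in a side, $S_k(1/w_k+1/w_{k'})\le2t/c$.*

This plays the role of the monotone hazard rate of a log-concave density. Summation by parts turns it into our key inequality.

**Lemma 4.4.** *On each side, $\;2cB+c\sum_kS_k\epsilon_k\le b(b+p_M)+t\eta$.*

*Proof.* We may assume that the side is nonempty. Since $p_k/w_k=1/k$,
$$\sum_k\frac{S_k+(S_k-p_k)}{k}=\sum_k\frac{S_k^2-(S_k-p_k)^2}{w_k}.$$
Here $S_k-p_k$ is the value of $S$ at the next rank, or zero at the end of the side. Regrouping gives
$$\sum_kS_k\Big(\frac1k+\frac1{k'}\Big)-\frac bM=\frac{b^2}c+\sum_kS_k^2\Big(\frac1{w_k}-\frac1{w_{k'}}\Big).$$
As $B=\sum_kS_k|\ln(k/k')|$, the sum on the left is $2B+\sum_kS_k\epsilon_k$.

On the right, use $y-z\le\frac{y+z}2\ln\frac yz$ for $y\ge z>0$, followed by Lemma 4.3. The sum there is at most
$$\frac tc\sum_kS_k\ln\frac{w_{k'}}{w_k}=\frac{t\eta}c.$$
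Multiply by $c$ and use $c/M=p_M$. ∎

Without the discrete corrections, the lemma reads $2cB/t^2\le1+\eta/t$. The inequality of [10] has $e^{\eta/t}$ on the right. The linear bound lets us anchor both pieces at a common height, namely *twice* the true probability at $M$. Accordingly, define
$$u_i=\frac{2c}{i}e^{-\lambda x_i},$$
with $\lambda=\lambda_-$ on the head and $\lambda=\lambda_+$ on the tail.

Put $\delta_i=\ln(u_i/2p_i)=\varphi_i-\lambda x_i$ and $g(\delta)=2e^\delta-2-\delta$. Then (1) becomes
$$D_{\rm KL}(p\|\bar u)\le\ln(e/2)+G_-+G_+,\tag{3}$$
where $G_-$ and $G_+$ are the sums of $p_ig(\delta_i)$ over the head and the tail. The tail term can be slightly positive because ranks are discrete. The next two lemmas show that the head always pays for it.

**Lemma 4.5.** *There is a $\lambda_+>0$ with $\lambda_+\ge\sigma_{M-1}-1$ and $G_+\le\big(\frac16+\frac1{6M}\big)p_M$.*

**Lemma 4.6.** *There is a $\lambda_-\ge\min\{0,1-\sigma_{M-1}\}$ with $G_-<-\big(\frac16+\frac1{6M}\big)p_M$.*

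We can now prove the main result.

**Theorem 4.7.** *For every $n\ge2$ and every corpus $E$ on $n$ words, $\Delta_2(E)<\ln(e/2)$.*

*Proof.* Take $p$ from Lemma 4.2, and build $u$ using Lemmas 4.5 and 4.6. If $M=n$, then $u$ has no knot. Otherwise its only possible knot is $M$, which is a knot of $p$. By Lemma 4.2 and (3),
$$H(E,\bar u)-H(E,p)<\ln(e/2).$$
Since $1-\lambda_-\le\max\{1,\sigma_{M-1}\}\le1+\lambda_+$, we have
$$u_i=2p_M\min\big\{(i/M)^{\lambda_--1},\,(i/M)^{-\lambda_+-1}\big\}.$$
If $\lambda_-\le1$, then $\bar u$ is a double Pareto law and we are done.

Otherwise $u$ increases strictly up to $M$, and we apply Lemma 4.1. There $k\ge M$, $a_k\le u_k$, and $u_{k+1}\le a_k$ if $k<n$. Hence $v_i=\min\{a_k,\,2p_M(i/M)^{-\lambda_+-1}\}$. So $\bar v$ is a double Pareto law with $H(E,\bar v)\le H(E,\bar u)$. ∎

### 4.3 A matching example

The worst case has a long stretch of exponent 1, far from both ends of the vocabulary.

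**Theorem 4.8.** *Fix $0\le s<1<s'$. Let $K=\lceil\sqrt n\rceil$ and $L=\lceil K\ln n\rceil$. Let $E$ have local exponent $s$ for $i<K$, exponent $1$ for $K\le i<L$, and exponent $s'$ for $i\ge L$. Then $\Delta_2(E)\to\ln(e/2)$ as $n\to\infty$.*

*Proof.* Only the lower bound remains. Let $J=\{K+1,\dots,L\}$ and $W=\sum_{i\in J}1/i\sim\ln\ln n$. On $J$ we have $E_i=c/i$ for some $c\le1/W$. By (2), the mass $\pi$ outside $J$ is $O(c)$. Hence $cW=1-\pi\to1$.

Let $q$ be any double Pareto law, and put $\ell(z)=\ln(e^zq(e^z))$. This function is piecewise affine with at most one break. Since $q(x)$ is nonincreasing,
$$\int_0^{\ln n}e^{\ell(z)}dz=\int_1^nq(x)\,dx\le1.\tag{4}$$

We first bound the average of $\ell$ on $Y=[\ln K,\ln K+W]$. Cut $Y$ at the break if the break is interior to it. This gives one or two intervals, of lengths $a_jW$ with $\sum a_j=1$. They are initial segments of nonoverlapping rays, on each of which $\ell$ is affine. Let $\ell_j$ be the value of $\ell$ at the midpoint of the $j$th interval. Let $\mu_j$ be the part of the integral (4) that lies on its ray.

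Fix $\varepsilon>0$. By truncating and rescaling an exponential variable, choose a bounded $\xi\ge0$ with mean 1 and differential entropy at least $1-\varepsilon$. Consider the random point at distance $a_jW\xi/2$ along the $j$th ray. For large $n$ it always lies in $[0,\ln n]$, and its mean is the midpoint. Jensen's inequality with respect to its density gives
$$\ln\mu_j\ge\ell_j+\ln(a_jW/2)+1-\varepsilon.$$
By (4), $\sum a_j\ln(\mu_j/a_j)\le0$. Therefore
$$\frac1W\int_Y\ell=\sum_ja_j\ell_j\le-\ln W-\ln(e/2)+\varepsilon.$$

Now divide $Y$ into consecutive cells of lengths $1/i$, for $i\in J$. Every $z$ in cell $i$ satisfies $\ln i-1/K\le z\le\ln i$, so $\ln(iq_i)\le\ell(z)+1/K$. It follows that
$$\sum_{i\in J}E_i\ln\frac{E_i}{q_i}\ge cW\Big(\ln(cW)+\ln(e/2)-\varepsilon-\frac1K\Big).$$
By the log-sum inequality, the other ranks contribute at least $\pi\ln\pi=o(1)$. These bounds are uniform in $q$, and $\varepsilon$ is arbitrary. ∎

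### 4.4 Relation with the two-stage model

Curvature forces a saving in proportion to the mass that lies on the curved part.

**Lemma 4.9.** *Let $p$ be a concave distribution and $[K,2K]\subseteq[1,n]$. Suppose that on this range $p_i\ge\tau/K$ and $\ln p_i=\psi(\ln i)$, where $\psi''\le-a$ and $0<a\le1$. If $K/m$ exceeds an absolute constant, then $\Delta_m(p)=\Omega(a^2\tau m^{-4})$.*

For the two-stage curve this is the right order.

**Theorem 4.10.** *The two-stage curve $P$ is concave for all parameter values. For fixed $\alpha,\beta$ and $\gamma>1-\alpha$, as $n\to\infty$,*
$$\Delta_2(P)=\begin{cases}\Theta(1)&\text{if }\gamma<1,\\ \Theta(1/\ln n)&\text{if }\gamma=1,\\ \Theta(n^{-\beta(\gamma-1)})&\text{if }\gamma>1.\end{cases}$$

All four fits reported in [2] satisfy $\gamma>1-\alpha$.

The distortion at the knee in [2, Section 5.3] is $d_\alpha^\gamma$, where $d_\alpha=D^{-1}(1)$. Their Lemma 5.8 shows that $d_\alpha$ is at least exponential in $1/(1-\alpha)$, with an unspecified base. The true base is 2.

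**Lemma 4.11.** *As $\alpha\to1$, $d_\alpha=\Theta\big(\sqrt{1-\alpha}\cdot2^{1/(1-\alpha)}\big)$.*

By Theorem 4.7, the saving stays below $\ln(e/2)$ however large this distortion becomes.

## 5 MORE PIECES AND THE REVERSED DIVERGENCE

Two is the smallest number of pieces for which the saving is bounded. Beyond two, the saving falls quickly.

**Theorem 5.1.** *There are absolute constants $C,C'>0$ for which the following hold. Suprema are over corpora on $n$ words.*

*(i) $\sup_E\Delta_1(E)=\ln\ln n+O(1)$.*

*(ii) For $m\ge2$, $\sup_E\Delta_m(E)\le Cm^{-4}$. If also $n\ge Cm$, then $\sup_E\Delta_m(E)\ge C'm^{-4}$.*

The fitting procedure of [2] places the model in the first argument of the divergence. No constant bound holds in that direction.

**Theorem 5.2.** *Let $p$ range over concave distributions on $[n]$, and $q$ over double Pareto laws. As $n\to\infty$,*
$$\sup_p\inf_qD_{\rm KL}(q\|p)=\ln\ln\ln n+O(1).$$

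## 6 CONCLUSIONS

We showed that $\log_2(e/2)$ bits per word is the exact limit on what a concave frequency model can gain over a double Pareto law in word-by-word coding. Larger gains must come from somewhere else, such as context or departures from concavity. Our results are analytical, and we have not measured the saving on actual corpora. Two questions remain open: what is the sharp constant for three pieces, and does $m^4\sup_{n,E}\Delta_m(E)$ converge?

## REFERENCES

[1] S.-O. Chan, I. Diakonikolas, R. A. Servedio, and X. Sun. 2014. Efficient density estimation via piecewise polynomial approximation. In *STOC*.

[2] F. Chierichetti, R. Kumar, and B. Pang. 2017. On the power laws of language: Word frequency distributions. In *SIGIR*.

[3] F. Chierichetti, R. Kumar, and P. Raghavan. 2009. Compressed web indexes. In *WWW*.

[4] R. M. Dudley. 1974. Metric entropy of some classes of sets with differentiable boundaries. *J. Approximation Theory* 10.

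[5] L. Dümbgen and K. Rufibach. 2009. Maximum likelihood estimation of a log-concave density and its distribution function: Basic properties and uniform consistency. *Bernoulli* 15.

[6] M. Falahatgar, A. Jafarpour, A. Orlitsky, V. Pichapati, and A. T. Suresh. 2015. Universal compression of power-law distributions. arXiv:1504.08070.

[7] R. Ferrer i Cancho and R. V. Solé. 2001. Two regimes in the frequency of words and the origins of complex lexicons: Zipf's law revisited. *J. Quantitative Linguistics* 8.

[8] M. Gerlach and E. G. Altmann. 2013. Stochastic model for the vocabulary growth in natural languages. *Physical Review X* 3.

[9] A. K. H. Kim, A. Guntuboyina, and R. J. Samworth. 2018. Adaptation in log-concave density estimation. *Annals of Statistics* 46.

[10] M. Madiman, P. Nayar, and T. Tkocz. 2021. Sharp moment-entropy inequalities and capacity bounds for symmetric log-concave distributions. *IEEE Trans. Information Theory* 67. arXiv:1811.00345.

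[11] J. Melbourne, P. Nayar, and C. Roberto. 2023. Minimum entropy of a log-concave variable with fixed variance. arXiv:2309.01840.

[12] M. A. Montemurro. 2001. Beyond the Zipf–Mandelbrot law in quantitative linguistics. *Physica A* 300.

[13] J. R. Williams, J. P. Bagrow, C. M. Danforth, and P. S. Dodds. 2015. Text mixing shapes the anatomy of rank-frequency distributions. *Physical Review E* 91.

[14] A. D. Wyner. 1972. An upper bound on the entropy series. *Information and Control* 20.

## APPENDIX

### Proof of Lemma 4.1

The sum is clearly preserved. Maximality gives $a_k\le u_k$, and $u_{k+1}\le a_k$ if $k<n$. So the local exponents of $v$ are zero before $k$, lie in $[0,\sigma_k(u)]$ at $k$, and are unchanged afterward. Hence $v$ is concave.

For $j\le k$, the AM–GM inequality gives $\sum_{i\le j}\ln u_i\le j\ln a_j\le\sum_{i\le j}\ln v_i$. The inequality between these prefix sums persists for $j>k$. Since $E$ is a nonnegative combination of indicators of prefixes, the last claim follows. ∎

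### Proof of Lemma 4.2

Let $\mathcal K$ be the closed cone of vectors $\psi$ for which $e^\psi$ has nondecreasing local exponents, of any sign. The function $\Lambda(\psi)=\sum_i(E_i\psi_i-e^{\psi_i})$ tends to $-\infty$ as $\|\psi\|\to\infty$, so it has a maximizer on $\mathcal K$. By Lemma 4.1, we may take the maximizer to be $\ln p$ with $p$ concave.

If every knot of $u$ is a knot of $p$, then $\ln p+\varepsilon\ln u\in\mathcal K$ for small $\varepsilon$ of either sign. Differentiating at $\varepsilon=0$ gives
$$\sum_iE_i\ln u_i=\sum_ip_i\ln u_i.$$
A constant $u$ shows that $p$ is a distribution. Since $\Lambda(\ln p')=-H(E,p')-1$ for every distribution $p'$, our $p$ is optimal. Apply the displayed identity to $p$ and to $\bar u$, and subtract. ∎

### Proof of Lemma 4.3

*Tail.* Set $p_{n+1}=w_{n+1}=0$. Using $\tanh(h_j/2)=1/(2j+1)$, we have
$$w_j-w_{j+1}=\rho_j\,\frac{p_j+p_{j+1}}2,\qquad\rho_j=\frac{\tanh(\sigma_jh_j/2)}{\tanh(h_j/2)}-1\quad(j<n),\qquad\rho_n=2n.$$
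For $\sigma\ge1$, the ratio $\tanh(\sigma y)/\tanh y$ is nonincreasing in $y>0$. Indeed, its logarithmic derivative is $2\sigma/\sinh(2\sigma y)-2/\sinh(2y)\le0$. The ratio also increases with $\sigma$, and $\rho_j\le2j$. So $\rho_j$ is nondecreasing for $M\le j\le n$.

Let $T_i=\sum_{j\ge i}(p_j+p_{j+1})/2$. Then $w_i/T_i$ is a weighted average of $\rho_i,\dots,\rho_n$, and is therefore nondecreasing for $i\ge M$. Thus $T_i/w_i\le T_M/w_M=t/c$. With $k'=k-1$,
$$\frac{S_k}{w_k}+\frac{S_k}{w_{k'}}=\frac{T_k}{w_k}+\frac1{2k}+\frac{T_{k'}}{w_{k'}}-\frac1{2k'}\le\frac{2t}c.$$

*Rising head.* Set $w_0=0$. We have $w_{j+1}-w_j=(1-\theta_j)p_{j+1}$, where $\theta_0=0$ and $\theta_j=j((1+1/j)^{\sigma_j}-1)$. For $0\le\sigma\le1$, the quantity $j((1+1/j)^\sigma-1)$ is nonnegative and nondecreasing in both $j$ and $\sigma$. So $\theta_j$ is nondecreasing for $j<M$.

Let $F_i=p_1+\dots+p_i$. By weighted averaging again, $F_i/w_i\le F_M/c$ for $i\le M$. With $k'=k+1$,
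$$\frac{S_k}{w_k}+\frac{S_k}{w_{k'}}=\frac{F_k}{w_k}+\frac{F_{k'}}{w_{k'}}-\frac1{k'}\le\frac{2F_M}c-\frac1M=\frac{2t}c.\qquad∎$$

### Proof of Lemma 4.5

On either side, with $Z=\sum e^{-\lambda x_i}/i$,
$$G=2cZ-2b-\eta+\lambda B.\tag{5}$$
On the tail take $\lambda=2c/t$. Since $t\ge p_M/2$, we have $\lambda\le4M$. As $b(b+p_M)=t^2-p_M^2/4$, Lemma 4.4 gives
$$\lambda B\le t-\frac{\lambda p_M}{8M}+\eta.$$
The function $y^{-1-\lambda}$ has positive fourth derivative, so the Euler–Maclaurin formula gives
$$Z\le\sum_{i>M}\frac{M^\lambda}{i^{1+\lambda}}\le\frac1\lambda-\frac1{2M}+\frac{1+\lambda}{12M^2}.$$
Substituting both bounds and $2b=2t-p_M$ in (5),
$$G_+\le\Big(\frac{1+\lambda}{6M}-\frac\lambda{8M}\Big)p_M\le\Big(\frac1{6M}+\frac16\Big)p_M.$$

If $\lambda<\sigma_{M-1}-1$, raise it to that value. Concavity gives $\varphi_i\ge(\sigma_{M-1}-1)x_i$, so each $\delta_i$ decreases but stays nonnegative. Since $g$ is increasing on $[0,\infty)$, this does not increase $G_+$. ∎

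### Proof of Lemma 4.6

*A rising head with $M\ge6$.* Let $F=b+p_M$ and $\lambda_-=2c/F$. Since $p$ is nonincreasing, $F\ge c$ and $S_k\ge kF/M$. Hence $\lambda_-\le2$, and Lemma 4.4 with $t\le F$ gives
$$\lambda_-B\le b+\eta-p_M\sum_{k<M}k\epsilon_k.$$
For $0<\lambda\le2$ we have
$$\sum_{i<M}i^{\lambda-1}+\tfrac12M^{\lambda-1}\le\int_0^My^{\lambda-1}dy.$$
This follows from monotonicity of the integrand if $\lambda\le1$, and from its concavity otherwise. Thus $2cZ\le F-p_M=b$. Now (5) gives $G_-\le-p_M\sum_{k\le5}k\epsilon_k$, and
$$\sum_{k\le5}k\epsilon_k=8.55-2\ln64.8>\frac15>\frac16+\frac1{6M}.$$

*All other cases.* Choose $\lambda_-=(\varphi_1+\ln2)/\ln M$, so that $\delta_1=-\ln2$.

If the head is straight, then $\lambda_->1-\sigma_{M-1}$. Also $\delta_i$ is proportional to $x_i$, so $\delta_i\in[-\ln2,0]$.

If the head is rising and $M\le5$, then $0\le\varphi_1\le\ln M$, so $\lambda_->0$. The values $\delta_i$ are convex in $x_i$, with $\delta_M=0$ and $\delta_1<0$. Hence $\delta_i\le0$. For $2\le i<M$,
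$$\delta_i\ge-\lambda_-\ln(M/2)\ge-\frac{\ln(2M)\ln(M/2)}{\ln M}>-\frac32.$$

The convex function $g$ is nonpositive on $[-3/2,0]$, as its endpoint values show. In both cases, therefore,
$$G_-\le p_1g(-\ln2)=-(1-\ln2)p_1<-\frac{p_M}4.$$
This suffices because $M\ge2$. ∎

### Proof of Lemma 4.9

Let $q$ be an $m$-piece law. Cut $[\ln K,\ln2K]$ into $2m$ intervals of length $d=(\ln2)/(2m)$. At least $m$ of them have no break of $q$ in their interior. On each of these, $\rho(z)=\ln q(e^z)-\psi(z)$ satisfies $\rho''\ge a$.

Put $\varepsilon=ad^2/256$. In such an interval, the set $\{|\rho|\le\varepsilon\}$ has at most two components. Comparing the midpoint of a component with its endpoints shows that its length is at most $4\sqrt{\varepsilon/a}=d/4$. So $|\rho|>\varepsilon$ on a subinterval of length at least $d/6$. This subinterval contains $\ln i$ for $\Omega(K/m)$ ranks $i$.

Each such rank contributes $p_i(e^\rho-1-\rho)\ge\tau\varepsilon^2/(3K)$ to (1), which is an equality here. The total is $\Omega(\tau\varepsilon^2)$. ∎

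### Proof of Theorem 4.10

Let $f=(D^{-1})^{-\gamma}$. At $x=D(k)$,
$$-\frac{d\ln f}{d\ln x}=\frac{\gamma D(k)}{kR(k)}=\gamma\int_0^1\frac{R(ky)}{R(k)}\,dy.$$
With $v=(1-\alpha)k^{-\alpha}$, we have $d\ln R/d\ln k=-\alpha v/(e^v-1)$. This is strictly decreasing in $k$, so the integrand has positive derivative in $k$ for $y<1$. Thus $\ln f(e^z)$ is decreasing and has a continuous, negative second derivative. In particular, $P$ is concave.

Let $K=n^\beta$, $Z=\sum_{i\le n}f(i/K)$, and $f_0(x)=\min\{x^{-\gamma},x^{-\gamma/(1-\alpha)}\}$. We have $D(k)=k(1+O(k^\gamma))$ near zero and $D(k)\sim k^{1-\alpha}$ at infinity. Hence $f/f_0$ lies between two positive constants, and equals $1+O(x^\gamma)$ for $x\le1$.

Apply (1) with $u_i=f_0(i/K)/Z$. Each rank $i\le K$ contributes $O(u_i(i/K)^{2\gamma})=O(1/Z)$. The remaining ranks contribute $O(\sum_{i>K}u_i)=O(K/Z)$, since $\gamma>1-\alpha$. Lemma 4.9 gives the matching bound $\Omega(K/Z)$.

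Finally, $Z$ has order $K$, $K\ln K$, or $K^\gamma$ in the three respective cases. ∎

### Proof of Lemma 4.11

Let $\varepsilon=1-\alpha\le1/4$ and $v=\varepsilon y^{-\alpha}$. Then
$$D(k)=k^\varepsilon-\int_0^k(e^{-v}-1+v)\,dy.$$
For $k\ge1$, extending the integral to infinity changes it by $O(\varepsilon^2)$. The extended integral equals
$$\frac{\varepsilon^{1/\alpha}}\alpha\,\Gamma(-1/\alpha)=\alpha\,\varepsilon^{\varepsilon/\alpha}\,\Gamma(1-\varepsilon/\alpha)=1+\varepsilon\ln\varepsilon+O(\varepsilon).$$
Since $d_\alpha\ge1$, we obtain $d_\alpha^\varepsilon=2+\varepsilon\ln\varepsilon+O(\varepsilon)$. Hence $\ln d_\alpha=(\ln2)/\varepsilon+\frac12\ln\varepsilon+O(1)$. ∎

### Proof of Theorem 5.1

**(i)** Every concave distribution has $ip_i\le1$. So the law $q_i\propto1/i$ satisfies $p_i/q_i\le1+\ln n$, which gives the upper bound.

For the lower bound take $E_i\propto\min\{1,n/i^2\}$. Then $\sum E_i\ln(iE_i)=O(1)$, and $\bar z=\sum E_i\ln i=\frac12\ln n+O(1)$. For a single power law $q$, the function $\ell$ in (4) is affine. Jensen's inequality on the largest subinterval of $[0,\ln n]$ centered at $\bar z$ gives
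$$\sum_iE_i\ln(iq_i)=\ell(\bar z)\le-\ln\ln n+O(1).$$
Subtracting gives $D_{\rm KL}(E\|q)\ge\ln\ln n-O(1)$.

**(ii)** The lower bound is Lemma 4.9 applied to $p_i\propto e^{-i/n}$ with $K=n/2$.

For the upper bound, fix a concave distribution $p$ and an integer $k\ge1$. We build a concave $u$ with $O(k)$ knots, all of them knots of $p$, such that $D_{\rm KL}(p\|\bar u)=O(k^{-4})$. Lemma 4.2 then handles all $m$ above an absolute constant, and Theorem 4.7 handles the rest.

*Blocks.* Let $r_0$ maximize $w_i=ip_i$, and treat the two directions away from $r_0$ separately. Let $s(r)=|\sigma-1|$, where $\sigma$ is the exponent of the edge by which we enter rank $r$. We call this the *steepness* of the edge. It is nondecreasing outward, and is at most 1 to the left of $r_0$.

Given $r_j$, let $r_{j+1}$ be the first rank $r$ beyond it with $s(r)|\ln(r/r_j)|>1$. Block $j$ starts at $r_j$ and stops just before $r_{j+1}$. If there is no such rank, the block runs to the end.

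For $j\ge1$ put $\Pi_j=w_{r_j}/s(r_j)$. We have $\Pi_1<w_{r_1}|\ln(r_1/r_0)|\le1$, because the middle quantity is at most the mass of the ranks from $r_0$ to $r_1$. With $\theta=s(r_j)/s(r_{j+1})$, concavity gives $w_{r_{j+1}}\le w_{r_j}e^{-\theta}$. Hence $\Pi_{j+1}\le\theta e^{-\theta}\Pi_j\le\Pi_j/e$, and so $\Pi_j\le e^{1-j}$.

The power law that extends the edge entering $r_j$ dominates $p$. By (2), its mass strictly beyond $r_j$ is at most $\Pi_j$. Thus block $j$ has mass at most $e^{2-j}$.

*Marked edges.* Let $J=\lfloor5\ln k\rfloor$, and put $k_j=\lceil ke^{-j/5}\rceil$ for $j\le J$. Within block $j$, the logarithmic length $d$ and the largest steepness $s$ satisfy $ds\le1$. Cut the logarithmic range of the block into $k_j$ equal parts, and do the same to $[0,s]$. Classify the edges inside the block by the parts that contain their outer endpoint and their steepness. Both quantities are monotone, so there are at most $2k_j$ classes, each consisting of consecutive edges.

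For each $j\le J$, mark the first and last edge of each class, and the edge entering $r_{j+1}$ if it exists. This marks $O(k)$ edges. Then also mark every edge that has the same exponent as a marked edge.

Replace each run of unmarked edges between two marked edges by its chord. Extend the outermost marked edges to the ends of the plot. The resulting curve $u$ is concave and has $O(k)$ knots, all of which are knots of $p$.

*Cost.* In block $j\le J$, each chord lies within one class, so $|\ln(u_i/p_i)|\le ds/k_j^2\le k_j^{-2}$. These blocks contribute to (1) at most
$$O\Big(\sum_{j\le J}e^{-j}k_j^{-4}\Big)=O(k^{-4}).$$
If $r_{J+1}$ exists, then $u=p$ at that rank. Beyond it $u_i\ge p_i$, so each term of (1) is at most $u_i$. These terms sum to at most $\Pi_{J+1}=O(k^{-5})$. ∎

### Proof of Theorem 5.2

*Upper bound.* Let $w_i=ip_i$ have its maximum $c$ at $r_0$. The ranks with $w_i\ge c/e$ form an interval $[r,v]$. Put $W=2+\ln(v/r)$. Concavity gives $w_i\le ec\exp(-|\ln(i/r_0)|/W)$ for every $i$. Dividing by $i$ and summing with (2) yields $1\le2ecW$.

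Set $\lambda=(\ln W)/W<1$. Let $q_i\propto i^{\lambda-1}$ for $i\le v$, and $q_i=0$ otherwise. This is a limit of double Pareto laws and $D_{\rm KL}(\cdot\|p)$ is continuous, so it suffices to bound its divergence.

The normalizing constant is at least $((v+1)^\lambda-1)/\lambda$. Since $\ln(v+1)\ge W/4$, we have $(v+1)^\lambda\ge2^{1/4}$. Hence $iq_i=O(\lambda(i/v)^\lambda)$. Monotonicity of $p$ gives $w_i\ge(c/e)\min\{1,i/r\}$ for $i\le v$. Therefore
$$D_{\rm KL}(q\|p)\le\ln(\lambda W)+O(1)+\sum_{i<r}q_i\ln(r/i).$$
The last sum is at most a constant times
$$\lambda v^{-\lambda}\int_0^ry^{\lambda-1}\ln(r/y)\,dy=\frac{(r/v)^\lambda}\lambda\le\frac{e^2}{\ln W}=O(1).$$
As $\lambda W=\ln W$ and $W\le2+\ln n$, the upper bound follows.

*Lower bound.* Fix a large $n$, and put $K=\lfloor n^{1/3}\rfloor$, $L=K^2$, and $W=\ln K$. Let $p^{(s)}$ have local exponent 0 before $K$, exponent 1 between $K$ and $L$, and exponent $s\ge1$ afterward. As $s\to\infty$, it converges to the distribution $p$ on $[L]$ with $ip_i=c\min\{1,i/K\}$, where $c\le1/W$.

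For each $s$, choose a double Pareto law whose divergence is within 1 of the infimum. Pass to a subsequence along which these laws converge to some $q$. By lower semicontinuity, it suffices to show that $D_{\rm KL}(q\|p)\ge\ln\ln W-O(1)$.

We may assume that $D_{\rm KL}(q\|p)\le\ln\ln W$. Then $q$ has support $[v]$ for some $v\le L$. With $X=\sum_{i<K}q_i\ln(K/i)$,
$$D_{\rm KL}(q\|p)\ge\sum_iq_i\ln(iq_i)+\ln W+X.\tag{6}$$
The first sum is at least $-\ln\sum_{i\le L}1/i\ge-\ln(3W)$. So $X\le\ln\ln W+\ln3$. The ranks up to $\sqrt K$ therefore have $q$-mass at most $2X/W\le W^{-1/2}/5$. In particular, $v>\sqrt K$.

The local exponents of a double Pareto law consist of two constant runs, with at most one intermediate value. Along our subsequence, $\sigma_v\to\infty$ while $\sigma_{v-1}$ stays bounded. Hence there are $A>0$ and $\lambda\le1$ with $q_i=Ai^{\lambda-1}$ for $i<v$, and $q_v\le Av^{\lambda-1}$.

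The $q$-mass of the ranks up to $\sqrt K$ is then at least
$$\frac{\sum_{i\le\sqrt K}i^{\lambda-1}}{\sum_{i\le L}i^{\lambda-1}}\ge\frac15e^{-2W\max\{\lambda,0\}}.$$
Comparing the two bounds on this mass gives $\lambda\ge(\ln W)/(4W)$, and hence $v^\lambda\ge2$.

Normalization gives $A(v^\lambda-1)/\lambda\le1\le Av^\lambda/\lambda$, so $\lambda\le Av^\lambda\le2\lambda$. It follows that
$$\sum_{i<v}q_i\ln(iq_i)\ge\ln\lambda-\lambda A\int_0^vy^{\lambda-1}\ln(v/y)\,dy\ge\ln\lambda-2.$$
Also $q_v\ln(vq_v)\ge-1$. By (6),
$$D_{\rm KL}(q\|p)\ge\ln(\lambda W)-3\ge\ln\ln W-O(1).\qquad∎$$
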